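# Optimal Search without Retraining: The Exact Scaling Law of Tree Search under Independent Value Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search can improve a pre-trained agent, but it amplifies value errors and its cost grows exponentially with depth. We determine, with the exact leading constant, how much a simulation budget can buy. The setting is a deterministic tree-structured MDP with $A$ actions and horizon $H$. Each estimate of the optimal value has an arbitrary bias of size at most $\beta$, plus independent noise. For Gaussian noise of variance $\sigma^2$, the smallest worst-case loss of any planner with $N$ simulator calls per step is

$$\Big(2\beta\log A+\frac{\sigma}{6}(2\log A)^{3/2}+o(1)\Big)\frac{H}{\log N},\qquad\text{when }\ \log\log H\ll\log N\ll \frac{H}{\log H}.$$

The second term is the area under an error exponent from hypothesis testing. In this form the law holds for every positive log-concave noise density whose shifts have finite Rényi divergences. It also holds for Gaussian noise whose off-policy variance is up to $1+e^2(A-1)$ times its on-policy variance. The lower bound covers all adaptive planners, and a beam search with an explicit off-policy correction attains it. Pruning is necessary: under unbiased Gaussian noise of a common variance, exhaustive fixed-depth search needs at least $N^{3/2-o(1)}$ calls per step to match this guarantee, whatever correction it applies.

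## 1 Introduction

Tree search (TS) is a standard way to spend computation on an agent after training has ended. A planner generates future states with a simulator, scores them with the frozen value function, and acts on the result.

Hallak, Dalal et al. [1] identified two obstacles to this approach. The first is statistical. The best of $A^d$ noisy leaves is overestimated by about $\sigma\sqrt{2d\log A}$, and $\sigma$ is larger after off-policy actions. Their algorithm, BCTS, subtracts the excess. The second obstacle is the exponential size of the tree. They expand it in parallel and leave pruning to later work.

Their analysis concerns one decision made by one rule. It leaves open the question behind both obstacles: *given a noisy value function and a simulation budget, how well can an agent play a whole episode, and which search achieves this?*

The answer must be sharp to distinguish between algorithms. The loss falls only like $1/\log N$, so a planner that is off by a factor of two in loss needs the square of the budget. The leading constant of the loss is therefore the exponent of the cost.

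We determine this constant for deterministic trees with bounded bias and independent noise, for budgets between polylogarithmic and nearly exponential in the horizon. Let $d=\log_A N$ be the depth that an exhaustive search could afford. For Gaussian noise of a common variance, the optimal worst-case loss per step is

$$\frac{2\beta+\frac13\,\sigma\sqrt{2\log A}+o(1)}{d}.$$

The following intuition, for $\beta=0$, explains the factor $1/3$. A search that holds $N$ states can keep only a $1/A$ fraction of their children. A line of optimal play that is better than the typical held state by $\Delta$ survives each selection with probability about $e^{-I(\Delta)}$, for a certain exponent $I$. A group of $N$ such lines dies out when the accumulated exponent reaches $\log N$. If the typical value falls at speed $c$, the accumulated exponent is $\int I/c$, so $c=\int I/\log N$. For Gaussian noise, $I$ is a parabola.

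**Contributions.** (1) We prove a lower bound for all adaptive planners, including those that backtrack or roll out to the end of the episode. (2) We give a beam search with an off-policy correction and bound its loss on every instance. (3) We show that the two bounds have the same leading constant for a common log-concave noise law satisfying Assumption 2, and for two-variance Gaussian noise with a bounded variance ratio. (4) For unbiased Gaussian noise of a common variance, we show that exhaustive search is polynomially more expensive under any correction.

## 2 Preliminaries

We consider a deterministic MDP with actions $\{1,\dots,A\}$, where $A\ge2$, horizon $H$, and rewards in $[0,1]$. Different action sequences lead to different states, so the states form a tree. Let $R(s)$ be the reward collected on the way to $s$. Let $V^*$ be the optimal value and $\hat V$ its pre-trained estimate, both zero at depth $H$. Define

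$$U(s)=R(s)+V^*(s),\qquad X(s)=R(s)+\hat V(s).$$

By the Bellman equation, $U$ never increases along a path and is constant along an optimal continuation. The *loss* of a full path is the total drop in $U$ along it. All logarithms are natural.

**Assumption 1.** At every state of depth $1,\dots,H-1$,
$$\hat V(s)=V^*(s)+b(s)+\xi(s).$$
The bias $b$ is an unknown deterministic function with $|b|\le\beta$. The variables $\xi(s)$ are independent, and $\xi(s)$ has a known law $P_a$, where $a$ is the last action leading to $s$.

The noise is drawn once, so evaluating a state again returns the same number. To model distribution shift, label the action of the pre-trained policy as action $1$ in every state. Then take $P_1=\mathcal N(0,\sigma_o^2)$, and $P_a=\mathcal N(0,\sigma_e^2)$ for $a\neq1$.

This model follows [1], with three changes besides the bias. We use a finite horizon instead of discounting. We measure errors from $V^*$ rather than from the value of the pre-trained policy. We also tie the variance to the last action rather than the first, so that it does not change when the search root moves.

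**Assumption 2.** Each $P_a$ has a positive log-concave density $p_a$ on $\mathbb R$. With $L_{a,\Delta}(x)=p_a(x-\Delta)/p_a(x)$, the Rényi divergence
$$D_\alpha(a,\Delta)=\frac1{\alpha-1}\log\mathbb E_{P_a}\big[L_{a,\Delta}^\alpha\big]$$
is finite for all $\alpha>1$ and $\Delta\ge0$.

We write $D_1$ for the Kullback–Leibler limit. Gaussian, Laplace and logistic laws satisfy Assumption 2. Both assumptions hold throughout.

**Planners.** A simulator call *generates* a child of the root or of a previously generated state, and returns its reward and estimate. A planner with budget $N$ per step makes at most $NH$ calls, adaptively and possibly at random, and then outputs a full path. This class includes Monte-Carlo TS, best-first search and rollout methods. The minimax loss is

$$\mathcal L(H,N)=\inf_{\text{planner}}\ \sup_{\text{rewards},\,b}\ \mathbb E[\text{loss}].$$

We fix $A$, $\beta$ and the laws $P_a$, and let $H,N\to\infty$ with

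$$\log\log H=o(\log N),\qquad \log N=o(H/\log H). \tag{1}$$

This range includes $N=H^c$ for every $c>0$.

## 3 Solving the Trade-off Between Search and Loss

We first state the scaling law and then construct the instances on which no planner can beat it. The matching algorithm is in Section 4. Proofs are collected in Appendix A.

### 3.1 The scaling law

For $\alpha\ge1$ and $\Delta\ge0$, define

$$\psi(\alpha,\Delta)=\log\sum_{a=1}^A e^{-D_\alpha(a,\Delta)},\qquad g(\alpha,\Delta)=\Big(1-\frac1\alpha\Big)\psi(\alpha,\Delta),$$

$$I(\Delta)=\sup_{\alpha\ge1}g(\alpha,\Delta),\qquad C=2\beta\log A+\int_0^\infty I(\Delta)\,d\Delta. \tag{2}$$

The function $I$ is non-increasing, starts at $\log A$, and vanishes for large $\Delta$. Moreover $0<C<\infty$ (Appendix A.1).

**Theorem 3.1.** *Suppose that either*

*(a) all the laws $P_a$ are equal, or*

*(b) $P_1=\mathcal N(0,\sigma_o^2)$ and $P_a=\mathcal N(0,\sigma_e^2)$ for $a\ne1$, with $1\le\sigma_e^2/\sigma_o^2\le1+e^2(A-1)$.*

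*Then, under (1),*
$$\mathcal L(H,N)=(C+o(1))\frac{H}{\log N}.$$

The theorem follows from Theorem 3.3, Lemma 3.4 and Theorem 4.2. Equivalently, when $\log\log H\ll1/\varepsilon\ll H/\log H$, a loss of $\varepsilon$ per step requires, and is achieved with, $\exp((C+o(1))/\varepsilon)$ calls per step.

For a common law $\mathcal N(0,\sigma^2)$ we have $D_\alpha=\alpha\Delta^2/(2\sigma^2)$. Put $\Delta_c=\sigma\sqrt{2\log A}$. For $0<\Delta<\Delta_c$, the supremum in (2) is attained at $\alpha=\Delta_c/\Delta$. Hence

$$I(\Delta)=\frac{(\Delta_c-\Delta)_+^2}{2\sigma^2},\qquad C=2\beta\log A+\frac\sigma6(2\log A)^{3/2}.$$

The shape of the noise changes the dependence on $A$. For Laplace noise of scale $\theta$ we have $\Delta/\theta-1\le D_\alpha\le\Delta/\theta$, so $\int I$ lies between $\frac\theta2\log^2A$ and $\frac\theta2(1+\log A)^2$.

Condition (b) allows $\sigma_e/\sigma_o$ up to $2.8$ for $A=2$ and up to $11.2$ for $A=18$. For comparison, the ratios of Bellman errors measured in [1] are $1.5$ and $2$.

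### 3.2 Analysis of the barrier

The hard instances are built from *branches*. We describe rewards as costs. Fix $\delta>0$, integers $J,\ell\ge1$, and orders $\alpha_1\ge\dots\ge\alpha_J\ge1$. Put

$$\Delta_j=(j\delta-2\beta)_+,\qquad G=\sum_{j=1}^Jg(\alpha_j,\Delta_j).$$

A branch has $J$ stages. Each stage consists of action $1$ followed by $\ell$ arbitrary actions. After $j$ stages, with $0\le j<J$, any action other than $1$ leaves the branch at cost $\max(j,1)\delta$. After stage $J$, every action leaves it at cost $J\delta$. Once this cost is paid, the optimal value is zero.

A branch is either *dead* or *live*. A live branch contains a hidden *ray* through all the stages, and leaving from the end of the ray is free. In stage $j$, the $\ell$ arbitrary actions of the ray are drawn independently from

$$\nu_j(a)=e^{-D_{\alpha_j}(a,\Delta_j)-\psi(\alpha_j,\Delta_j)}.$$

The ray therefore tends to take the noisier actions. We have $V^*=0$ on the ray and $V^*=-j\delta$ at all other states of stage $j$. In that stage, set the bias to $-\min(\beta,j\delta/2)$ on the ray and to $+\min(\beta,j\delta/2)$ elsewhere. The estimates on the ray are then shifted up by exactly $\Delta_j$, relative to a dead branch.

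**Lemma 3.2.** *Consider a procedure that explores one branch from its root and observes only the estimates in its stages. Let $\bar n$ be the expected number of states it generates, root included, when the branch is dead. When the branch is live, it generates the last state of the ray with probability at most $c\,e^{-\ell G}\bar n$, where $c$ does not depend on $\ell$.*

The bound is linear in the expected effort. This lets us handle planners that try many branches and continue only in the promising ones. Let $\underline C$ be the supremum of $\delta G$ over all $\delta$, $J$ and non-increasing orders.

**Theorem 3.3.** *If $N\to\infty$ and $H/\log N\to\infty$, then $\mathcal L(H,N)\ge(\underline C-o(1))H/\log N$.*

The quantity $\delta G$ is a Riemann sum for $C$, except that the orders must be non-increasing. The next lemma shows that this restriction costs nothing in the two cases of Theorem 3.1.

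**Lemma 3.4.** *In cases (a) and (b), $\underline C\ge C$.*

### 3.3 The cost of exhaustive tree search

A *depth-$d$ planner* sees all rewards and estimates up to $d$ steps below its current state, and must then commit to an action. It may use memory, randomization and any backup or correction rule. Vanilla TS and BCTS are examples. Exhaustive expansion costs about $A^d$ calls per step.

**Proposition 3.5.** *Let $\beta=0$ and $P_a=\mathcal N(0,\sigma^2)$ for all $a$. If $d\to\infty$ and $H/d\to\infty$, then every depth-$d$ planner has worst-case expected loss at least*
$$\Big(\frac32C-o(1)\Big)\frac{H}{\log(A^d)}.$$

In this setting, matching the optimal planner of budget $N$ requires $A^d\ge N^{3/2-o(1)}$.

## 4 Attaining the Law via Corrected Beam Search

The algorithm prunes once every $\ell$ steps. It ranks each *window* of $\ell$ steps by a lower confidence bound on $U$.

**The correction.** Two action sequences of length $\ell$ have the same *type* if each noise law occurs equally often in both. Let $T\le(\ell+1)^A$ be the number of types. Let $n(\mathbf a)$ be the number of sequences with the type of $\mathbf a=(a_1,\dots,a_\ell)$.

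Fix an integer $J$ and a grid $t_j=j\bar\Delta/J$, where the constant $\bar\Delta$ is given in Appendix A.6. We use $J+1$ tests of the hypothesis that $x\in\mathbb R^\ell$ has independent coordinates $x_i\sim P_{a_i}$. Each test has size

$$\rho(\mathbf a)=\frac1{4(J+1)\,T\,n(\mathbf a)}.$$

For $j=0,\dots,J-1$, test $j$ is the Neyman–Pearson test against a shift of all coordinates by $t_j$. Its ties are broken by an independent uniform variable attached to the window. In particular, test $0$ ignores the data and rejects at random. The last test rejects when the average $\bar x$ is large. The *score* of the window is

$$S(x)=\sup\{u:\text{some test rejects }(x_1-u,\dots,x_\ell-u)\}. \tag{3}$$

For Gaussian noise, tests $1,\dots,J-1$ coincide. In the two-variance model, for a window with $k$ off-policy actions, they contribute the value

$$\frac{\sum_i x_i/\sigma_{a_i}^2}{\sum_i1/\sigma_{a_i}^2}\;-\;\sqrt{\frac{2\log\big[\binom\ell k(A-1)^k\big]}{(\ell-k)/\sigma_o^2+k/\sigma_e^2}}\;+\;o_\ell(1).$$

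This is an extreme-value penalty like that of BCTS. Here it is applied to a weighted average along the path, and separately for each number of off-policy actions.

> **Algorithm 1: Corrected Beam Search (CBS)**
>
> Set the width $w=\lfloor N/(2A^\ell)\rfloor$ and the lookahead $D=\lceil\log^3N\rceil$. Repeat the following *round* until the episode ends.
>
> 1. Put the current state alone in the beam. Set the target depth $D$ steps ahead, or at $H$ if that is nearer.
> 2. While the target is more than $\ell$ steps below the beam, generate all $\ell$-step extensions of the beam. Score each by applying $S$ to its $\ell$ new values of $X$, and keep the best $w$.
> 3. Generate all extensions to the target depth, and play the path to one with the largest $X$.

Each expansion uses at most $2wA^\ell\le N$ calls and advances at least one step. CBS therefore respects the budget. It does not need to know $\beta$.

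Let $\xi$ denote the noise vector of a window, and define the non-increasing function

$$h(\Delta)=\max_{\mathbf a}\ \big[-\log\Pr\big(S(\xi)>-\Delta\big)\big],\qquad\Delta\in\mathbb R.$$

**Lemma 4.1.** *For every $\eta>0$, one can choose $J$ and $\ell$ so that the following hold.*

*(i) $S$ is non-decreasing in each coordinate, adding $u$ to all coordinates adds $u$ to $S$, and $\sum_{\mathbf a}\Pr(S(\xi)>0)\le1/4$.*

*(ii) $S(x)\ge\bar x-\kappa$ for a constant $\kappa$, and $h$ is finite.*

*(iii) $\int_{-2\beta}^\infty h\le(C+\eta)\ell$.*

**Theorem 4.2.** *With these $J$ and $\ell$, and under (1), the expected loss of CBS is at most $(C+\eta+o(1))H/\log N$, uniformly over rewards and biases.*

This bound does not need condition (a) or (b). When $\beta=0$, test $0$ can be omitted. If the noise is also Gaussian with a common variance, CBS simply ranks windows by their average, and it does not need to know $\sigma$.

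## 5 Related work

The closest published work is [1], from which we take the problem, the two-variance model and the idea of an extreme-value penalty. Dalal et al. [5] apply a similar analysis to one selection step of beam search in language models, and suggest bias-corrected beam search as a future direction. He et al. [6] bound the regret of beam search in terms of coverage and reward-model error, which is a different error model. That deeper search can hurt a single agent was observed in [4].

For errors bounded by $\beta$, a loss of order $\beta H/d$ at depth $d$ follows from standard lookahead arguments [2, 3]. This corresponds to the first term of $C$. To our knowledge, the exact minimax constant in the presence of noise has not been determined before.

The hidden ray comes from Arias-Castro et al. [7], who show that $\sqrt{2\log2}$ is the threshold for detecting it in a fully observed binary tree with standard Gaussian noise. That threshold is the point where $I$ reaches zero. Boczkowski et al. [8] study search with permanently noisy directional advice, and Pemantle [9] studies the cost of finding good paths under random rewards. The picture of a front moving under selection is due to Brunet and Derrida [10]. For a fixed branching random walk the loss in speed has order $1/\log^2N$ [11], whereas our rewards are chosen in the worst case.

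For a common noise law, $I$ is the strong converse exponent of hypothesis testing [12, 13]. The power estimate in Lemma 4.1 is the usual tilting argument for that exponent. The use of Hölder's inequality in Lemma 3.2 is in the spirit of converses for channel coding [14] and sequential decoding [15]. Inverse-variance averaging of multi-step estimates appears in [16].

## 6 Discussion

In the cases covered by Theorem 3.1, one number $C$ describes how useful a value function is for worst-case search. Bias and noise contribute to it additively. Halving both has the same first-order effect as squaring the budget, which gives an exchange rate between training and search.

The results have several limits. The random part of the error must be independent across states, and transitions must be deterministic. The statements are asymptotic, and we report no experiments.

We also do not determine the constant for general action-dependent laws, where we show only that it lies between $\underline C$ and $C$. For two Gaussian variances with any ratio $\sigma_e/\sigma_o\ge1$, this gap is small when $A$ is large. Dropping the on-policy term of $\psi$, or replacing it by an off-policy term, places both bounds between the common-variance constants for $A-1$ and $A$ actions with $\sigma=\sigma_e$.

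## Appendix A: Proofs

### A.1 Elementary facts

Log-concavity has two standard consequences. First, $p_a(x-\Delta')/p_a(x-\Delta)$ is non-decreasing in $x$ whenever $\Delta'\ge\Delta$. Second, there are $\lambda>0$ and $M<\infty$ such that $\mathbb E_{P_a}e^{\lambda|\xi|}\le M$ for all $a$. By Jensen's inequality, the same bound holds for any average of noise variables. The largest absolute value among $k$ such averages thus has mean at most $\lambda^{-1}\log(Mk)$.

The divergence $D_\alpha$ is non-decreasing in $\alpha$. It is also non-decreasing in $\Delta$. To see this, drop the index $a$ and let $\Delta'\ge\Delta$. Monotonicity of $L_\Delta$ and Hölder's inequality give

$$\mathbb E L_\Delta^\alpha=\mathbb E L_\Delta(\xi+\Delta)^{\alpha-1}\le\mathbb E L_\Delta(\xi+\Delta')^{\alpha-1}=\mathbb E\big[L_{\Delta'}L_\Delta^{\alpha-1}\big]\le\|L_{\Delta'}\|_\alpha\|L_\Delta\|_\alpha^{\alpha-1}.$$

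Hence $I$ is non-increasing, and clearly $I(0)=\log A$. It vanishes for large $\Delta$ because $D_\alpha\ge D_1\to\infty$. As $\Delta\to0$, the functions $L_\Delta$ tend to $1$ pointwise and are bounded in $L^4$, so $D_2\to0$. Therefore $I>0$ near zero, and $0<C<\infty$.

### A.2 Proof of Lemma 3.2

Assume $\bar n>0$, since otherwise the branch is never entered. Let $\mathbb E_0$ denote expectation for a dead branch.

Consider a state $v$ at the end of a stage. Let $W_v$ be the probability that the ray passes through $v$, multiplied by the likelihood ratios of all stage states on the path to $v$. A state in stage $j$ that is reached by action $a$ contributes $L_{a,\Delta_j}(\xi)$. Set $W=1$ at the root.

Let $\mathcal G_j$ be the set of generated states at the end of stage $j$, where the end of stage $0$ is the root. For a fixed ray, the live and dead laws differ only along that ray. Changing measure and averaging over rays gives

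$$\Pr(\text{the end of the ray is generated})=\mathbb E_0\sum_{v\in\mathcal G_J}W_v.$$

Define

$$\|W\|_{j,\alpha}=\Big(\frac1{\bar n}\,\mathbb E_0\sum_{v\in\mathcal G_j}W_v^\alpha\Big)^{1/\alpha}.$$

Since $\mathbb E_0|\mathcal G_j|\le\bar n$, this is an $L^\alpha$ norm for a measure of total mass at most one. It is therefore non-decreasing in $\alpha$, and $\|W\|_{0,\alpha}\le1$.

Let $u$ be a state at the end of stage $j-1$. The pair $(\mathbf 1\{u\in\mathcal G_{j-1}\},W_u)$ is independent of the noise strictly below $u$, because none of that noise is seen before $u$ is generated. Put $\alpha=\alpha_j$. By the choice of $\nu_j$,

$$\sum_a\nu_j(a)^\alpha e^{(\alpha-1)D_\alpha(a,\Delta_j)}=e^{-(\alpha-1)\psi(\alpha,\Delta_j)}.$$

Summing over all descendants $v$ of $u$ at the end of stage $j$, we get

$$\mathbb E_0\sum_v(W_v/W_u)^\alpha=\exp\big\{(\alpha-1)\big[D_\alpha(1,\Delta_j)-\ell\psi(\alpha,\Delta_j)\big]\big\}.$$

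Every state of $\mathcal G_j$ descends from a state of $\mathcal G_{j-1}$. Hence

$$\|W\|_{j,\alpha_j}\le e^{D_{\alpha_j}(1,\Delta_j)-\ell g(\alpha_j,\Delta_j)}\,\|W\|_{j-1,\alpha_j}.$$

For $j\ge2$, the last norm is at most $\|W\|_{j-1,\alpha_{j-1}}$, since $\alpha_j\le\alpha_{j-1}$. Iterating gives

$$\|W\|_{J,1}\le\|W\|_{J,\alpha_J}\le c\,e^{-\ell G},\qquad c=\exp\sum_jD_{\alpha_j}(1,\Delta_j).$$

The probability to be bounded equals $\bar n\|W\|_{J,1}$. ∎

### A.3 Proof of Theorem 3.3

Fix $\delta$, $J$ and orders with $G>0$, and fix $\eta\in(0,1)$. Set

$$\ell=\lceil(1+2\eta)\log N/G\rceil,\qquad\ell_0=\lceil\log_A(\log^2N)\rceil,\qquad\ell_1=\lceil J\delta\rceil,$$

and let $\bar\ell=\ell_0+J(\ell+1)+\ell_1=O(\log N)$.

**The instance.** A *gadget* begins with a cost-free tree of depth $\ell_0$. Each of its $A^{\ell_0}$ leaves is the root of a branch. The set of live branches is a uniformly random nonempty subset. Leaving a branch takes $\ell_1$ moves, over which the cost is paid in equal parts regardless of the actions, and ends at the root of a new gadget.

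The episode starts at a gadget root. If fewer than $\bar\ell$ steps remain at a gadget root, all remaining costs are zero instead. All live sets and rays are independent, and the bias is zero outside the stages. Rewards lie in $[-1,0]$; adding $1$ to each puts them in $[0,1]$ without affecting the problem.

Every gadget has a live branch, so $V^*=0$ at every gadget root. In the initial tree, $V^*=0$ at states with a live branch at or below them, and $V^*=-\delta$ otherwise.

Fix a planner. By granting it $H$ further calls, we may assume that it generates its output path. Say that it *hits* a branch if the branch is live and the end of its ray is generated.

**The probability of a hit.** Fix a gadget with root $s$ and one of its branches. Let $n$ be the number of generated states among the root and stages of this branch. Let $Y$ be the vector of estimates at the $\ell_0$ states on the path from $s$ to the branch root, excluding $s$.

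Condition on the planner's coins and on the status and rays of all other branches. Condition also on all noise except that in $Y$ and in the stages of this branch. This determines whether $s$ is generated. If it is not, there is no hit.

Suppose that $s$ is generated and that another branch of the gadget is live. Then our branch is live with conditional probability $1/2$. Let $\mu_1$ and $\mu_0$ be the laws of $Y$ when it is live and dead. They differ by a shift of $\delta$ in at most $\ell_0$ coordinates. Markov's inequality with the power $3/\eta$, together with Assumption 2, gives for large $N$

$$\mu_1\Big(\frac{d\mu_1}{d\mu_0}>N^\eta\Big)\le N^{-3}e^{O(\ell_0)}\le N^{-2}.$$

Given $Y=y$, and until a hit occurs, the only observations that depend on the status or ray of the branch are the estimates in its stages. Lemma 3.2 therefore gives

$$\Pr(\text{hit}\mid\text{live},y)\le cN^{-1-2\eta}\,\mathbb E[n\mid\text{dead},y].$$

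Integrate against $\mu_1$, splitting according to whether $d\mu_1/d\mu_0>N^\eta$. Since $\frac12\mathbb E[n\mid\text{dead}]\le\mathbb E[n]$, the conditional probability of a hit is at most $N^{-2}+cN^{-1-\eta}\mathbb E[n]$.

The probability that no other branch of the gadget is live is $1/(2^{A^{\ell_0}}-1)\le N^{-2}$. This event is independent of whether $s$ is generated. Removing the conditioning, we obtain

$$\Pr(\text{hit})\le2N^{-2}\Pr(s\text{ is generated})+cN^{-1-\eta}\,\mathbb E[n].$$

At most $(N+1)H+1$ states are generated, counting the root. Summing over all branches, the total number $Z$ of hits satisfies

$$\mathbb EZ\le\big(2A^{\ell_0}N^{-2}+cN^{-1-\eta}\big)\big((N+1)H+1\big)=O(HN^{-\eta}).$$

**The loss.** The output path consists of gadget traversals, each of length at most $\bar\ell$, and a final segment shorter than $\bar\ell$. At most $Z$ traversals are free. Any other traversal leaves after some number $j$ of stages. It costs $\max(j,1)\delta$ and takes at most $\max(j,1)(\ell+1+\ell_0+\ell_1)$ moves. The optimal cost is zero, so

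$$\mathbb E[\text{loss}]\ge\frac{\delta\,(H-\bar\ell-\bar\ell\,\mathbb EZ)}{\ell+1+\ell_0+\ell_1}=\Big(\frac{\delta G}{1+2\eta}-o(1)\Big)\frac H{\log N}.$$

Some fixed instance has at least this expected loss. Let $\eta\to0$ and take the supremum over the parameters. ∎

### A.4 Proof of Lemma 3.4

It suffices to show that $\partial_\alpha g(\alpha,\Delta)$ is non-increasing in $\Delta$. To see why, fix $\bar\alpha$, and let $\alpha(\Delta)$ be the smallest maximizer of $g(\cdot,\Delta)$ on $[1,\bar\alpha]$. For $\Delta'\ge\Delta$ and $\alpha(\Delta)<\alpha'\le\bar\alpha$, this property gives

$$g(\alpha',\Delta')-g(\alpha(\Delta),\Delta')\le g(\alpha',\Delta)-g(\alpha(\Delta),\Delta)\le0.$$

Thus $\alpha(\Delta')\le\alpha(\Delta)$, and the orders $\alpha_j=\alpha(\Delta_j)$ are admissible. Take $J$ so large that $I(\Delta_J)=0$, and let $\bar\alpha\to\infty$. Since $I$ is non-increasing,

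$$\underline C\ge\delta\sum_{j\ge1}I\big((j\delta-2\beta)_+\big)\ge C-\delta\log A.$$

Letting $\delta\to0$ gives the claim.

**Case (a).** Let $P$ be the common law, and let $Q_{\alpha,\Delta}$ be proportional to $L_\Delta^\alpha P$. Differentiating $g=(1-1/\alpha)\log A-\alpha^{-1}\log\mathbb EL_\Delta^\alpha$ gives

$$\alpha^2\partial_\alpha g=\log A-\mathrm{KL}(Q_{\alpha,\Delta}\|P).$$

For $\Delta'>\Delta$, put $f_t=\alpha[(1-t)\log L_\Delta+t\log L_{\Delta'}]$, and let $Q_t$ be proportional to $e^{f_t}P$. By Assumption 2 and dominated convergence, $\mathrm{KL}(Q_t\|P)$ is continuous on $[0,1]$. On $(0,1)$ its derivative is $\mathrm{Cov}_{Q_t}(f_t,f_1-f_0)$. Both arguments are non-decreasing functions of $x$, so the covariance is nonnegative. Hence $\mathrm{KL}(Q_{\alpha,\Delta}\|P)$ is non-decreasing in $\Delta$.

**Case (b).** Put $y=\alpha\Delta^2/2$ and $\varphi(y)=\log\big(e^{-y/\sigma_o^2}+(A-1)e^{-y/\sigma_e^2}\big)$. Then

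$$\alpha^2\partial_\alpha g=\varphi(y)+(\alpha-1)\,y\varphi'(y).$$

Since $\varphi$ decreases, it is enough to show that $-y\varphi'(y)$ is non-decreasing. Let $u=\sigma_o^{-2}-\sigma_e^{-2}$ and $p=1/(1+(A-1)e^{yu})$. Using $(x-1)e^{-x}\le e^{-2}$, we find

$$(-y\varphi')'=\sigma_e^{-2}+pu-yp(1-p)u^2\ \ge\ \sigma_e^{-2}-up\,(yu-1)\ \ge\ \sigma_e^{-2}-\frac{u}{e^2(A-1)}.$$

The right side is nonnegative under condition (b). ∎

### A.5 Proof of Proposition 3.5

Fix $0<\Delta<\Delta_c$, and choose $\alpha\in(1,2]$ with $\psi=\log A-\alpha\Delta^2/(2\sigma^2)>0$. Put $k=\lceil\sqrt d\,\rceil$. Divide the horizon into blocks of length $2d+k+\lceil\Delta\rceil$, with a cost-free remainder.

Each state $s$ at the start of a block has its own independent ray of length $2d+k$. The first $d$ actions of the ray equal $1$, and the others are uniform. Unless the ray was followed, a cost $\Delta$ is paid over the last $\lceil\Delta\rceil$ moves of the block. In the first $2d+k$ levels, $V^*$ is therefore $0$ on the ray and $-\Delta$ off it.

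Let $s'$ be the state $d$ steps along the ray. The planner commits to $s$ before seeing anything below $s'$. Arrival at $s$ is thus independent of the ray and of the noise below $s'$. The first $k$ moves from $s'$ are then chosen before any cost of this block is visible.

Let $\mathbb E_0$ refer to the law in which all estimates in the $d+k$ levels below $s'$ have mean $-\Delta$. For a state $v$ at depth $t$ below $s'$, let $W_v$ be $A^{-t}$ times the product of the likelihood ratios for a shift by $\Delta$ along the path to $v$. Then $\mathbb E_0\sum_{|v|=t}W_v^\alpha=e^{-(\alpha-1)\psi t}$.

Put $Z_t=\sum_{|v|=t}W_v$. We bound this martingale as in [17]. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum Y_i|^\alpha\le2\sum\mathbb E|Y_i|^\alpha$ for independent centered $Y_i$ and $1\le\alpha\le2$. Applied conditionally on the first $t$ levels, it gives

$$\mathbb E_0|Z_{t+1}-Z_t|^\alpha\le2e^{-(\alpha-1)\psi t}\,\mathbb E_0|Z_1-1|^\alpha.$$

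Hence $\|Z_t\|_\alpha$ is bounded uniformly in $t$.

For $|v|=k$, let $Z^{(v)}$ be the copy of $Z_d$ rooted at $v$. It is independent of $W_v$. By a change of measure, the probability that the $k$ moves follow the ray is at most

$$\mathbb E_0\max_{|v|=k}W_vZ^{(v)}\le\big(e^{-(\alpha-1)\psi k}\,\mathbb E_0Z_d^\alpha\big)^{1/\alpha}=o(1).$$

The expected loss is therefore at least $(1-o(1))\Delta H/(2d)$. Let $\Delta\uparrow\Delta_c$, and use $\Delta_c\log A=3C$. ∎

### A.6 Proof of Lemma 4.1

With $\lambda$ and $M$ from Appendix A.1, set

$$\kappa=\lambda^{-1}\log(MA^2),\qquad\bar\Delta=\kappa+\lambda^{-1}\log(2M).$$

We fix $J$ and let $\ell\to\infty$. All estimates below are uniform in $\mathbf a$.

**(i)** For a fixed tie-breaking variable, each rejection region is closed under increasing a coordinate. Together with (3), this gives the monotonicity and shift properties. If $S(\xi)>0$, then some test rejects $\xi$. This has probability at most $1/(4Tn(\mathbf a))$, and these bounds sum to $1/4$.

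**(ii)** Chernoff's bound gives $\Pr(\bar\xi>\kappa)\le A^{-2\ell}\le\rho(\mathbf a)$ for large $\ell$. The threshold of the averaging test is thus at most $\kappa$, so $S(x)\ge\bar x-\kappa$. Since the noise has full support, $h$ is finite.

**(iii)** We first show that, for each $j\ge1$, test $j$ has power at least $e^{-\ell I(t_j)-o(\ell)}$. Write $t=t_j$.

Let $\nu$ be the distribution on actions that gives each noise law its frequency in $\mathbf a$, divided equally among the actions with that law. Let $\mathcal H\le\log A$ be its entropy. Every sequence of the type of $\mathbf a$ has $\nu$-probability $e^{-\ell\mathcal H}$. Hence $n(\mathbf a)\le e^{\ell\mathcal H}$ and $\rho(\mathbf a)\ge e^{-\ell\mathcal H-o(\ell)}$.

Let $P$ be the null law, and let $F(x)=\sum_i\log L_{a_i,t}(x_i)$ be the log-likelihood ratio. Fix $\bar\alpha>1$. For $\alpha\in[1,\bar\alpha]$, let $Q$ be the product law proportional to $e^{\alpha F}P$, and put

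$$\mu(\alpha)=\frac{\mathbb E_QF}{\ell},\qquad\bar D_\alpha=\sum_a\nu(a)D_\alpha(a,t),\qquad K(\alpha)=\frac{\mathrm{KL}(Q\|P)}{\ell}=\alpha\mu(\alpha)-(\alpha-1)\bar D_\alpha.$$

By Assumption 2, these functions are continuous, and $\mathrm{Var}_QF=O(\ell)$ uniformly on $[1,\bar\alpha]$. The set $\mathcal T=\{|F-\ell\mu|\le\ell^{2/3}\}$ therefore has $Q(\mathcal T)\ge1/2$ for large $\ell$. It follows that $P(\mathcal T)\ge e^{-\ell K-o(\ell)}$.

Consider the test that rejects on $\mathcal T$ with probability $\min(1,\rho(\mathbf a)/P(\mathcal T))$. Its size is $\min(\rho(\mathbf a),P(\mathcal T))$, and its power is at least $e^{\ell\mu-o(\ell)}$ times its size. By the Neyman–Pearson lemma, test $j$ has power at least

$$\exp\big\{-\ell\,[\max(\mathcal H,K(\alpha))-\mu(\alpha)]-o(\ell)\big\}.$$

If $K(1)\ge\mathcal H$, take $\alpha=1$. The bracket is then zero. Otherwise, take the largest $\alpha\le\bar\alpha$ with $K(\alpha)\le\mathcal H$, so that either $K(\alpha)=\mathcal H$ or $\alpha=\bar\alpha$. The bracket then equals

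$$\Big(1-\frac1\alpha\Big)(\mathcal H-\bar D_\alpha)+\frac{\mathcal H-K(\alpha)}\alpha\le I(t)+\frac{\log A}{\bar\alpha}.$$

Here we used the Gibbs inequality $\mathcal H-\bar D_\alpha\le\psi(\alpha,t)$. Since $\bar\alpha$ is arbitrary, the power bound follows.

We now bound $h$ on three ranges.

- Test $0$ gives $S=+\infty$ with probability $\rho(\mathbf a)$. Hence $h\le\ell\log A+o(\ell)$ on $[-2\beta,t_1]$. If $\beta=0$, the averaging test gives the same bound, so test $0$ is not needed.
- If test $j$ rejects $\xi+t_j$, then $S(\xi)\ge-t_j$. Hence $h\le\ell I(t_j)+o(\ell)$ on $(t_j,t_{j+1}]$, for $1\le j<J$.
- For $\Delta\ge\bar\Delta$, part (ii) gives $\Pr(S(\xi)\le-\Delta)\le\frac12e^{-\lambda(\Delta-\bar\Delta)}$. Hence $h(\Delta)\le e^{-\lambda(\Delta-\bar\Delta)}$.

Since $I$ is non-increasing, these bounds add up to

$$\int_{-2\beta}^\infty h\le\ell\Big(C+\frac{\bar\Delta\log A}J\Big)+o(\ell).$$

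Choose $J$ large, and then $\ell$ large. ∎

### A.7 Proof of Theorem 4.2

Put $B=A^\ell$, $m=\lfloor w/(4B)\rfloor$ and $z=3\log H$. Let $\tilde h(\Delta)=h(\Delta-2\beta)$, with $\tilde h(\infty)=0$. By (1), we eventually have $w/(2B^2)\ge z$, and

$$\Lambda:=\log(m/z)-\tilde h(0)=(1-o(1))\log N.$$

Consider one round, conditionally on the earlier ones. None of the noise below its starting state has been seen. Subtract a constant from $U$ and $X$ so that $U=0$ at that state. Let $\mathcal B_0,\dots,\mathcal B_K$ be the successive beams, and put $\Gamma=-\max_{s\in\mathcal B_K}U(s)$.

For $k<K$, let $q_k$ be the $m$-th largest value of $U$ in $\mathcal B_k$, with $q_k=-\infty$ if $|\mathcal B_k|<m$. Regard every window as having a score, whether or not it is generated. A window starting at level $k\ell$ *passes* if its score exceeds $q_k+\beta$. Let $\mathcal F_k$ be generated by the noise and tie-breaking variables in the first $k\ell$ levels. Finally, fix an optimal continuation from each state, and call it the *line* of that state.

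**Step 1: Passing extensions are kept.** If $q_k=-\infty$, there are fewer than $w$ extensions, and all are kept.

Otherwise, condition on $\mathcal F_k$. The $m$ best states of $\mathcal B_k$ have at most $w/4$ extensions in total. Below any other state of $\mathcal B_k$ we have $U\le q_k$, so every score there is at most $q_k+\beta+S(\xi)$. By Lemma 4.1(i), each such state has at most $1/4$ passing extensions in expectation. These counts are independent and lie in $[0,B]$.

By Hoeffding's inequality, more than $w$ extensions pass with probability at most $e^{-w/(2B^2)}\le e^{-z}$. Outside this event, every passing extension is kept.

**Step 2: Many lines are unlikely to all fail early.** Fix $k$, and condition on $\mathcal F_k$ with $q_k>-\infty$. Follow the lines of the $m$ best states of $\mathcal B_k$. They are disjoint, and each of their windows has score at least $q_k-\beta+S(\xi)$. Given $\mathcal F_j$, they therefore pass step $j$ independently, each with probability at least $e^{-\tilde h(q_k-q_j)}$.

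Let $n_j$ be the number of these lines that pass all of the steps $k,\dots,j-1$. Put

$$\theta_j=\frac zm\exp\sum_{i=k}^{j-1}\tilde h(q_k-q_i).$$

The variable $\theta_{j+1}$ is $\mathcal F_j$-measurable. On the event $\theta_{j+1}\le1$, with the convention $0^0=1$,

$$\mathbb E\big[(1-\theta_{j+1})^{n_{j+1}}\,\big|\,\mathcal F_j\big]\le\big(1-\theta_{j+1}e^{-\tilde h(q_k-q_j)}\big)^{n_j}=(1-\theta_j)^{n_j}.$$

Stop at the last $j\le K$ with $\theta_j\le1$. This is a stopping time, because $\theta$ is predictable and non-decreasing. The stopped process is a nonnegative supermartingale that starts at $(1-z/m)^m\le e^{-z}$. Consequently,

$$\Pr\Big(n_K=0\ \text{ and }\ \sum_{j=k}^{K-1}\tilde h(q_k-q_j)\le\log\frac mz\Big)\le e^{-z}. \tag{4}$$

Discard the exceptional events of Steps 1 and 2 for all $k$. Their total probability is at most $2KH^{-3}$.

**Step 3: Integrating over the lost values.** Suppose $\Gamma>0$, and let $q^*=\max_kq_k$. By Step 1, the line of the starting state failed to pass some step $k$. Let $\bar\xi_k$ be the average noise of its window at that step. Lemma 4.1(ii) gives $\bar\xi_k-\beta-\kappa\le q_k+\beta$, and so

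$$-q^*\le2\beta+\kappa+\max_{k<K}|\bar\xi_k|. \tag{5}$$

Now take any $u\in(-\Gamma,q^*]$, and let $k$ be the last index with $q_k\ge u$. None of the $m$ lines started at step $k$ reaches $\mathcal B_K$, because they all have $U\ge u>-\Gamma$. By Step 1, $n_K=0$, so the sum in (4) exceeds $\log(m/z)$.

For $j>k$ we have $q_j<u\le q_k$, and hence $\tilde h(q_k-q_j)\le\tilde h(u-q_j)$. Removing the term $j=k$ yields

$$\sum_{j<K}\tilde h(u-q_j)\,\mathbf 1\{q_j<u\}\ge\Lambda.$$

Integrate this inequality over $u\in(-\Gamma,q^*]$. By Lemma 4.1(iii), each summand contributes at most $\int_0^\infty\tilde h\le(C+\eta)\ell$. Thus

$$\Gamma+q^*\le\frac{(C+\eta)K\ell}{\Lambda}. \tag{6}$$

This also holds when the interval is empty. Add (5) and (6), use Appendix A.1 for the maximum, and bound $\Gamma$ by $H$ on the discarded events. We obtain

$$\mathbb E\Gamma\le\frac{(C+\eta)K\ell}\Lambda+O(\log D)+2KH^{-2}.$$

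**Step 4: Summing over rounds.** The final expansion of the round contains a state with $U=-\Gamma$. If the target depth is $H$, then $X=U$ there, and the round loses exactly $\Gamma$.

Otherwise, the round loses at most $\Gamma+2\beta+2\max|\xi|$. The maximum is over at most $N$ states whose noise is independent of $\mathcal B_K$, so the extra loss is $O(\log N)$ in expectation. There are at most $H/D$ rounds of this kind.

The quantities $K\ell$ sum to at most $H$ over all rounds. The total expected loss is therefore at most

$$\frac{(C+\eta)H}\Lambda+O\Big(\frac{H\log N}D\Big)+O(\log D)+\frac2H.$$

Since $D=\lceil\log^3N\rceil$ and (1) holds, the last three terms are $o(H/\log N)$. ∎
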